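# The cost of block encoding a matrix from its state preparation circuit

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many black-box calls to a matrix state preparation circuit are needed to build a block encoding of the same matrix. For $n\times n$ matrices of unit Frobenius norm, scale $2$ and error $\epsilon\le 1/8$, we prove that $\Omega(\min\{n^{1/3}/\epsilon,\sqrt n\})$ calls are necessary. We give algorithms that attain this bound up to a constant factor for fixed $\epsilon$, and up to polylogarithmic factors for $\epsilon\ge n^{-1/30}$. Thus the standard teleportation construction, which makes about $\sqrt n$ calls, can be improved polynomially at moderate accuracy. For $\epsilon\le n^{-1/6}$ it is optimal up to logarithms. In the remaining range our bounds differ by at most $n^{1/24}$ and logarithms. The results extend to every scale up to $\sqrt n$. The main algorithm uses the input circuit as a source of boson pairs, which amplify the vector that the matrix is to act on. Only calls to the input circuit are counted.

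## 1 Introduction

In this paper we consider the problem of converting one circuit representation of a matrix into another. Let $A\in\mathbb C^{n\times n}$ with $\|A\|_F=1$. A *matrix state preparation circuit* for $A$ is a unitary $U_A$ with
$$U_A|0\rangle=|A\rangle\!\rangle:=\sum_{i,j}A_{ij}|i\rangle|j\rangle .$$
A *block encoding* of $A$ with scale $\alpha$ and error $\epsilon$ is a unitary whose top left block $E$ satisfies
$$\|\alpha E-A\|\le\epsilon. \tag{1}$$

The first representation stores the matrix, while the second applies it. Block encodings are the input to the quantum singular value transformation (QSVT) [4], and hence to algorithms for linear systems, eigenvalue problems and Hamiltonian simulation. QRAM data structures supply them with scale proportional to the Frobenius norm [5], which is constant in our normalization.

Mor-Yosef, Ubaru, Horesh and Avron [1] proposed to do linear algebra with state preparation circuits instead, and used them to estimate multivariate traces. They identified the lack of QSVT as the main difficulty of their model. They asked whether the two input models are equivalent, and left open whether $U_A$ alone yields a block encoding efficiently. We give a quantitative answer in the black-box setting.

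### 1.1 Contributions

Let $Q(n,\alpha,\epsilon)$ be the least number of calls with which (1) can be achieved for every $U_A$. The inverse, conjugate and transpose of $U_A$, and their controlled versions, may all be called. Our bounds are expressed through
$$D:=n/\alpha^2 .$$
The table summarizes them for $2\le\alpha\le\sqrt n$ and $0<\epsilon\le1/8$, omitting constant factors.

| Error | Lower bound (Theorem 12) | Upper bound (Theorems 7 and 8) |
|---|---|---|
| $\epsilon$ fixed | $D^{1/3}$ | $D^{1/3}$ |
| $\epsilon\ge D^{-1/30}$ | $D^{1/3}/\epsilon$ | $(D^{1/3}/\epsilon)\operatorname{polylog}n$ |
| $D^{-1/6}<\epsilon<D^{-1/30}$ | $D^{1/3}/\epsilon$ | $\min\{D^{1/3}\epsilon^{-4/3},\sqrt D\}\operatorname{polylog}(1/\epsilon)$ |
| $\epsilon\le D^{-1/6}$ | $\sqrt D$ | $\sqrt D\operatorname{polylog}(1/\epsilon)$ |

No assumption is made on the rank, sparsity or spectrum of $A$. The bounds in the third row do not match. Their ratio is at most $D^{1/24}$, up to logarithms.

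As a consequence, an algorithm that makes $T\le n^{1/30}$ calls to an arbitrary scale-2 block encoding can be run, with small constant error, using $\tilde O(T^2n^{1/3})$ calls to $U_A$. For $T\ge n^{1/4}$, an overhead of order $\sqrt n$ per call is unavoidable in general (Theorem 13).

Our circuits use many ancilla qubits. We claim no saving in the number of gates that do not depend on the input.

### 1.2 Related work

Mor Yosef and Avron [2] gave circuit conversions between the two models with low gate overhead. Our lower bound shows that any black-box conversion achieving (1) with $O(1)$ calls and $\epsilon\le 1/8$ has scale $\Omega(\sqrt n)$. Lin and Shang [3] also discuss conversions, and point to earlier exponential separations between the models. In the opposite direction, preparing a pure state from a block encoding of its density matrix takes $\Omega(\sqrt n)$ calls [7]. Our contribution is therefore the rate of conversion, rather than the fact that the models differ.

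Low and Chuang [6] block encode a density matrix from a purification, which gives $AA^*$ with two calls. Niwa et al. [8] block encode the Liouville matrix of an unknown channel, a similar reshuffling problem in a different access model. Tang, Wright and Zhandry [9] simulate $q$ forward and inverse calls to a state preparation unitary using $O(q^2)$ copies of the state. They deduce a fourth-root lower bound for testing whether a state is real. Cube-root lower bounds with state generating oracles appear in approximate counting [18].

Several ingredients of our proofs are borrowed. The second warm-up combines port-based teleportation [10] with the cost balancing of the Brassard–Høyer–Tapp collision algorithm [11]. The main algorithm draws on cloning by stimulated emission [12], amplification of interactions by squeezing [13], and dynamical decoupling [14]. The lower bound is an adversary argument [15, 16], in which Hermite degree plays the role of database size in the compressed oracle method [17].

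## 2 Preliminaries

### 2.1 Notation

Indices of $n\times n$ matrices start at $0$, and $n$ is a power of $2$. We write $M^*$ for the adjoint and $\|M\|$ for the operator norm. The letter $C$ denotes absolute constants, and $\tilde O$ hides powers of $\log n$.

An error is *negligible* if it can be made smaller than any fixed inverse power of $n$ by changing only constants in the cost.

### 2.2 Circuits and encodings

**Definition 1.** A *call* is one use of $U_A$, $U_A^*$, $\overline{U_A}$ or $U_A^{T}$, possibly controlled. A *circuit* is a product of calls and unitaries that do not depend on $U_A$. It *encodes* the operator obtained by compressing it between two fixed subspaces. The number $Q(n,\alpha,\epsilon)$ is the least number of calls in a circuit that, for every $A$ and every $U_A$, encodes an operator $E$ satisfying (1).

A fixed contraction can be encoded with no calls, and the vector $|A\rangle\!\rangle$ with one. Encodings are closed under adjoints, products and tensor products, with the numbers of calls adding up. A convex combination costs at most four times its most expensive term, because the terms can share controlled calls.

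### 2.3 Operations on encodings

We use the following results of Gilyén, Su, Low and Wiebe [4].

**Fact 2.** Suppose that $M$ is encoded, and let $0<\xi\le1/2$.

1. Let $p$ be a real polynomial with $|p|\le1$ on $[-1,1]$. If $p(x)=q(x^2)$, then $O(\deg p)$ uses of $M$ encode $q(M^*M)$. If $p(x)=xq(x^2)$, they encode $Mq(M^*M)$. Changing $M$ by $\xi$ changes the result by $O(\sqrt\xi\deg p)$.
2. Suppose no singular value of $M$ lies in $(\theta-\Delta,\theta+\Delta)$. The projectors onto the right singular vectors above and below $\theta$ can be encoded within $\xi$ with $O(\Delta^{-1}\log(1/\xi))$ uses.
3. If $M$ is Hermitian, then $e^{itM}$ can be encoded within $\xi$ with $O(|t|+\log(1/\xi))$ uses.
4. For $\gamma>1$ there is an odd real polynomial $p$ of degree $O(\gamma\log(\gamma/\xi))$ such that, on $[-1,1]$,
$$|p|\le1,\qquad |p(x)-\gamma x|\le\xi\gamma|x|\quad\text{whenever } \gamma|x|\le 3/4. \tag{2}$$

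*Amplifying by $\gamma$* means applying item 1 with a polynomial satisfying (2). For $\gamma\le1$ we take $p(x)=\gamma x$. Note that (2) implies $|p(x)|\le2\gamma|x|$ on all of $[-1,1]$.

We need to remove the factor $\log\gamma$ from item 4. For odd $\ell$, consider the even polynomial
$$F_\ell(x)=\Big(\frac{\sin(\ell\arcsin x)}{\ell x}\Big)^2 .$$
It has degree less than $2\ell$, and on $[-1,1]$ it satisfies
$$0\le F_\ell(x)\le\min\{1,(\ell x)^{-2}\},\qquad F_\ell(x)\ge1-(\ell x)^2/3\quad\text{for }|x|\le1/\ell. \tag{3}$$

**Lemma 3.** For $\gamma>1$, (2) can be achieved with degree $O(\gamma\log^3(2/\xi))$.

*Proof.* Let $\ell$ be the largest odd integer not exceeding $\gamma$, and let $b=\lceil\log_2(3/\xi)\rceil$. Put
$$p_1(x)=\frac{\ell x}{\sqrt b}\big(1-(1-F_\ell(x))^b\big).$$
By (3), $|p_1(x)|\le \frac{\ell|x|}{\sqrt b}\min\{1,b(\ell x)^{-2}\}\le1$. For $|x|\le1/\gamma$, it equals $\ell x/\sqrt b$ up to relative error $\xi/3$. Compose $p_1$ with the polynomial of Fact 2(4) for the remaining factor $\gamma\sqrt b/\ell\le3\sqrt b$ and error $\xi/3$. ∎

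### 2.4 Reduction to real symmetric matrices

Let $v=(1,i)^T/\sqrt2$, and put
$$A'=\frac1{\sqrt2}\begin{bmatrix}0&A\\A^*&0\end{bmatrix},\qquad A''=\frac1{\sqrt2}\big(vv^*\otimes A'+\overline{vv^*}\otimes\overline{A'}\big). \tag{4}$$
The matrix $A''$ is real symmetric, of size $4n$, and has unit Frobenius norm. Its state is an equal superposition of the states of $A$, $A^*$, $\overline A$ and $A^T$, tagged by fixed orthonormal labels. It can therefore be prepared with four calls.

Since $A/2$ is a compression of $A''$, an encoding of $A''/\alpha$ gives one of $A/\alpha$ after amplification by $2$. This changes $n$ and $\epsilon$ by constant factors, and the cost by a factor $\operatorname{polylog}(1/\epsilon)$.

In Sections 3 and 4 we may thus assume that $A$ is real symmetric. Then $A^2$ is encoded with two calls [6], since
$$(I\otimes\langle\!\langle A|)(|A\rangle\!\rangle\otimes x)=A^2x. \tag{5}$$

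## 3 Matrix state operations on many particles

This section develops the primitives of the main algorithm. The idea is to regard the two registers of $|A\rangle\!\rangle$ as a pair of bosons.

### 3.1 Squeezed states

Let $\mathcal F=\bigoplus_{m\ge0}\operatorname{Sym}^m(\mathbb C^n)$ be the bosonic Fock space. It has a vacuum $|\mathrm{vac}\rangle$, annihilation operators $a_i$ with $[a_i,a_j^*]=\delta_{ij}$, and a number operator $\hat N=\sum_ia_i^*a_i$. We write $a^*(x)=\sum_ix_ia_i^*$. Our circuits use only the finite dimensional subspace $\mathcal F_K$ of at most $K$ particles, whose projector is $P_K$.

For real symmetric $M$, define
$$G_M=\tfrac12\sum_{i,j}M_{ij}(a_i^*a_j^*-a_ia_j),\qquad S(M)=e^{G_M}.$$
In an eigenbasis of $M$, the unitary $S(M)$ is a product of single-mode squeezers. Hence
$$S(M)^*a_iS(M)=\sum_j\big(\cosh(M)_{ij}\,a_j+\sinh(M)_{ij}\,a_j^*\big). \tag{6}$$

**Lemma 4.** Suppose $\operatorname{Tr}\sinh^2M\le\kappa$, where $\kappa\ge1$. Let $\psi$ be $|\mathrm{vac}\rangle$, or $a^*(x)|\mathrm{vac}\rangle$ with $\|x\|=1$. The probability that $S(M)\psi$ has at least $w$ particles is at most $4e^{-w/(5\kappa)}$.

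*Proof.* Consider an eigenmode of $M$ with eigenvalue $\mu$. After squeezing, its particle number has generating function $(1-(z^2-1)\sinh^2\mu)^{-1/2}$ if it starts empty. If it starts with one particle, the generating function is $z(1-(z^2-1)\sinh^2\mu)^{-3/2}$.

Different choices of the initially occupied mode give different parity patterns, so they do not interfere. Take $z^2=1+1/(2\kappa)$. The product of the factors $1-(z^2-1)\sinh^2\mu$ over all modes is at least $1/2$. Thus $\mathbb E z^{\hat N}\le2^{3/2}z\le4$. Since $\ln z\ge1/(5\kappa)$, Markov's inequality gives the claim. ∎

### 3.2 Creating pairs and extracting a particle

The operator that removes one particle and applies $A$ to it is
$$B=\sum_{i,j}A_{ij}\,|i\rangle\otimes a_j:\ \mathcal F\to\mathbb C^n\otimes\mathcal F .$$
By (6),
$$\big(I\otimes\langle\mathrm{vac}|S(M)^*\big)\,B\,S(M)\,a^*(x)|\mathrm{vac}\rangle=A\cosh(M)\,x. \tag{7}$$
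The gain $\cosh(M)$ in this identity is the source of our saving.

**Lemma 5.** The operators $BP_K/\sqrt{n+K}$ and $P_KG_AP_K/K$ can be encoded with $O(1)$ calls.

*Proof.* We have $BP_K=(I\otimes L)(|A\rangle\!\rangle\otimes I)$, where $L=\sum_j\langle j|\otimes a_jP_K$ is fixed. Since $LL^*=(n+\hat N)P_{K-1}$, we get $\|L\|\le\sqrt{n+K}$.

The creation part of $P_KG_AP_K$ is $L'(|A\rangle\!\rangle\otimes I)$, where $L'=\frac12\sum_{i,j}\langle i|\langle j|\otimes P_Ka_i^*a_j^*$. Since $L'L'^*=\frac14\hat N(\hat N-1)P_K$, we get $\|L'\|\le K/2$. Average the resulting encoding with the negative of its adjoint. ∎

### 3.3 Squeezing only below a threshold

Applying $S(sA)$ for long enough to amplify a small eigenvalue would create far too many particles at the large eigenvalues. We prevent this with an echo.

For $\theta>0$, let $\Pi$ project onto the eigenvectors of $A$ with $|\lambda|>\theta$. Put $A_0=A(I-\Pi)$ and $A_1=A\Pi$. Call $\theta$ *$\Delta$-separated* if $A^2$ has no eigenvalue in $(\theta^2-\Delta,\theta^2+\Delta)$.

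**Lemma 6.** Let $s>0$, $k\ge1$ and $1/\Delta\ge1$ be polynomially bounded in $n$. For a suitable $K=\Theta(k\log n)$, there is a circuit on $\mathcal F_K$ with
$$\tilde O\big(\lceil s\rceil(k+\sqrt k/\Delta)\big)$$
calls and the following property. Suppose $\theta$ is $\Delta$-separated and $\operatorname{Tr}\sinh^2(sA_0)\le15k$. Then the encoded operator agrees with $S(sA_0)$, up to negligible error, on $|\mathrm{vac}\rangle$ and on every $a^*(x)|\mathrm{vac}\rangle$ with $\|x\|=1$ and $\Pi x=0$.

*Proof.* Let $\hat N_1=\sum_{i,j}\Pi_{ij}a_i^*a_j$ count the particles above the threshold, and put $R=e^{i\pi\hat N_1/2}$. Then $RG_AR^*=G_{A_0-A_1}$, so
$$R\,S(tA)\,R^*\,S(tA)=S(2tA_0).$$
Take $t=s/(2\lceil s\rceil)$ and repeat this sequence $\lceil s\rceil$ times.

Start from one of the stated vectors $\psi$. Up to a factor $R^*$, every intermediate state has the form $S(uA_0+u'A_1)\psi$ with $0\le u\le s$ and $|u'|\le1$. We have $\operatorname{Tr}\sinh^2(u'A_1)\le2$. Apply Lemma 4 to all modes, and again to the modes above the threshold. Up to negligible error, every intermediate state satisfies $\hat N\le K$ and $\hat N_1\le w$, where $w=O(\log n)$.

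To implement $S(tA)$, encode $\exp(tP_KG_AP_K)$ with $\tilde O(k)$ calls, using Lemma 5 and Fact 2(3). Along the ideal trajectory $\psi_t$,
$$\frac{d}{dt}P_K\psi_t=P_KG_AP_K\psi_t+P_KG_A(I-P_K)\psi_t .$$
Since $\|P_KG_A(I-P_K)\|\le K+2$, the last term is negligible. So is the truncation error.

To implement $R$, first encode $\Pi$ with $\tilde O(1/\Delta)$ calls, using (5) and Fact 2(2). One use of $\Pi$ encodes
$$K^{-1/2}(\Pi\otimes I)\sum_j|j\rangle\otimes a_jP_K,$$
whose Gram operator on $\mathcal F_K$ is $\hat N_1/K$. Amplify it by $\sqrt{K/(4w)}$ and multiply by the adjoint. Up to negligible error, the result is a function of $\hat N_1$ that equals $\hat N_1/(4w)$ where $\hat N_1\le w$. Simulating it for time $2\pi w$ gives $R$ on that subspace, with $\tilde O(\sqrt k/\Delta)$ calls.

All encoded operators are contractions, so the errors of the polynomially many steps add up and remain negligible. ∎

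## 4 From state preparation circuits to block encodings

We now construct the main algorithm, SqueezeEncode. Two simpler constructions explain where its cost comes from.

### 4.1 Warm-up I: teleportation

Let $|\Phi\rangle=n^{-1/2}\sum_j|j\rangle|j\rangle$. The familiar identity
$$(I\otimes\langle\Phi|)(|A\rangle\!\rangle\otimes x)=Ax/\sqrt n$$
encodes $A/\sqrt n$ with one call. Amplifying by $\sqrt D$ gives
$$Q(n,\alpha,\epsilon)\le\sqrt D\operatorname{polylog}(1/\epsilon). \tag{8}$$

### 4.2 Warm-up II: a reservoir of copies

Teleportation becomes cheaper if it may succeed on any one of $m$ registers. The input vector is available only once, but we can fill the registers with copies of $|A\rangle\!\rangle$.

**Theorem 7.** For $2\le\alpha\le\sqrt n$ and $0<\epsilon\le1/8$,
$$Q(n,\alpha,\epsilon)\le\min\{D^{1/3}\epsilon^{-4/3},\sqrt D\}\operatorname{polylog}(1/\epsilon).$$

*Proof.* By (8) we may assume $\epsilon\ge D^{-1/8}$. Put $m=\lceil D^{1/3}\epsilon^{-4/3}\rceil$, so that $m\le2\sqrt D\le n$.

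Take $m$ registers, and let $A^{(j)}$ denote $A$ acting on register $j$. Adjoin two further registers. Let $L_j$ contract the second of these with register $j$ using $\langle\Phi|$, and move the first into position $j$. Then
$$L_j(|A\rangle\!\rangle\otimes I)=A^{(j)}/\sqrt n,\qquad L_jL_j^*=I,\qquad \|L_jL_l^*\|=1/n\quad(j\ne l).$$
Hence the fixed operator $\sum_j|j\rangle\otimes L_j$ has squared norm at most $1+(m-1)/n\le2$. So one call encodes $\sqrt{m/(2n)}\,B_m$, where
$$B_m=m^{-1/2}\sum_j|j\rangle\otimes A^{(j)},\qquad\|B_m\|\le1 .$$
Amplifying by $\sqrt{2D/m}$ encodes $B_m/\alpha$ within $\xi/\alpha$, for a parameter $\xi$ chosen below.

Let $\omega=|A\rangle\!\rangle^{\otimes m}$, and apply $B_m/\alpha$ to the first registers of its $m$ copies. Controlled on $j$, swap copy $j$ to the front. Then contract the index $j$ with the uniform superposition. The result is
$$\alpha^{-1}|A^2\rangle\!\rangle\otimes|A\rangle\!\rangle^{\otimes(m-1)}.$$
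Contract the second register of $|A^2\rangle\!\rangle$ and an input $x$ with $\langle\!\langle A|$, as in (5). Finally, replace the missing copy with one call. Together these steps define an operator $M$ with
$$\|M\|\le1/\alpha,\qquad M(\omega\otimes x)=\omega\otimes A^3x/\alpha .$$

The projector $P=\omega\omega^*$ is the kernel projector of
$$m^{-1/2}\sum_j|j\rangle\otimes\big(I-|A\rangle\!\rangle\langle\!\langle A|\big)^{(j)}.$$
This operator costs two calls, and its nonzero singular values are at least $m^{-1/2}$. So $P$ can be encoded within $\xi$ with $O(\sqrt m\log(1/\xi))$ calls.

Let $\ell$ be the least odd integer with $\ell\ge4/\epsilon^2$, and put $h(u)=(1-F_\ell(u))/(\ell u)$. By (3), $h$ is an odd polynomial bounded by $1$, so $h(A^2)$ costs $O(\ell)$ calls. Within error $O(\xi/\alpha)$, we have now encoded
$$M\,(P\otimes h(A^2))=P\otimes\frac{A-AF_\ell(A^2)}{\ell\alpha}.$$
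Again by (3), $\|AF_\ell(A^2)\|\le\ell^{-1/2}\le\epsilon/2$.

Amplify by $\ell$ with relative error $\xi$, preparing $\omega$ once beforehand and unpreparing it afterwards. If $\xi$ is a small enough multiple of $\epsilon^3$, the result satisfies (1). The number of calls is
$$2m+\ell\big(\sqrt{D/m}+\sqrt m+\ell\big)\operatorname{polylog}(1/\epsilon).$$
For $\epsilon\ge D^{-1/8}$, each of $\ell\sqrt{D/m}$, $\ell\sqrt m$ and $\ell^2$ is $O(m)$. ∎

### 4.3 SqueezeEncode

The reservoir above is independent of the input vector. To improve the dependence on $\epsilon$, we amplify the input itself and use (7). We do this separately for narrow bands of eigenvalues, within which the gain varies only by a constant factor.

Assume that $\epsilon\ge D^{-1/6}$ and that $\epsilon$ is below a small absolute constant. In particular, $n$ is large. Set $k=D^{1/3}$ and $\eta=1/\ln n$, and take $K$ from Lemma 6.

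Let $\sigma_j=\epsilon e^{j\eta}$, and let $J=O(\log^2n)$ be the first index with $\sigma_J\ge1$. For $1\le j\le J$, let $\chi_j$ be the piecewise linear hat function of $|\lambda|$ with peak $1$ at $\sigma_j$ and support $[\sigma_{j-1},\sigma_{j+1}]$. These functions sum to $1$ on $[\sigma_1,1]$, so
$$\Big\|A-\sum_{j=1}^JA\chi_j(A)\Big\|\le2\epsilon. \tag{9}$$

Put $\beta=16\sqrt{K/k}$ and $\xi=\epsilon/(J\beta)$. For band $j$, write $\sigma=\sigma_{j+1}\in[\epsilon,2]$, and define $s$ and $g$ by
$$\sinh(s\sigma)=\sigma\sqrt k,\qquad g(\lambda)=\frac{\sigma\sqrt k\,\chi_j(\lambda)}{8\cosh(s\lambda)}.$$
Let $\nu=\lceil2/(\xi\sigma^2)\rceil$ and $\Delta=\eta\sigma^2/(2\nu)$. The *candidate thresholds* for the band are given by $\theta^2=\sigma^2+2l\Delta$ for $l=1,\dots,\nu$.

> **Algorithm SqueezeEncode.** For each band $j$ and candidate threshold $\theta$, let $E_{j,\theta}$ be the operator encoded by the following steps.
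>
> 1. Apply $I-\Pi$ to the input, and place the result in $\mathcal F_K$ as a single particle.
> 2. Apply the circuit of Lemma 6.
> 3. Apply $BP_K/\sqrt{n+K}$, amplified by $\gamma=\sqrt{n+K}/(2\alpha\sigma\sqrt K)$. The extracted particle is the output register.
> 4. Apply the inverse of the circuit of step 2, and project $\mathcal F_K$ onto the vacuum.
> 5. Apply to the output register a polynomial $\tilde g(A)$ with $\|\tilde g(A)-g(A)\|\le\xi$.
>
> Average $E_{j,\theta}$ uniformly over $\theta$, and then over $j$. Amplify the average by $J\beta$.

All amplifications use negligible relative error. The projector in step 1 is implemented by Fact 2(2), so its error is negligible when $\theta$ is $\Delta$-separated.

**Theorem 8.** For $2\le\alpha\le\sqrt n$ and $0<\epsilon\le1/8$,
$$Q(n,\alpha,\epsilon)\le\Big(\frac{D^{1/3}}{\epsilon}+\frac{D^{1/6}}{\epsilon^6}\Big)\operatorname{polylog}(n/\epsilon).$$
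In particular, $Q(n,\alpha,\epsilon)=\tilde O(D^{1/3}/\epsilon)$ for $\epsilon\ge D^{-1/30}$.

*Proof.* It suffices to achieve error $O(\epsilon)$ for all sufficiently small $\epsilon$. If $\epsilon<D^{-1/6}$, the bound follows from (8). Otherwise we run SqueezeEncode.

*The gain.* We have $\sigma^2k\ge1$ and $s\sigma\le\ln(1+4\sqrt k)\le1/\eta$. Every candidate satisfies $\sigma\le\theta\le(1+\eta)\sigma$. Therefore
$$\sinh(s\theta)\le\cosh(s\theta)\le e\cosh(s\sigma)\le e\sqrt2\,\sigma\sqrt k. \tag{10}$$
By convexity, $|\sinh(s\lambda)|\le e\sqrt{2k}\,|\lambda|$ for $|\lambda|\le\theta$. Hence $\operatorname{Tr}\sinh^2(sA_0)\le15k$, as Lemma 6 requires.

On the support of $\chi_j$ we have $\sigma-|\lambda|\le2\eta\sigma$, so $\cosh(s\lambda)\ge e^{-2}\sigma\sqrt k$. Thus $0\le g\le1$. As a function of $\lambda^2$, $g$ has Lipschitz constant $O(\sigma^{-2}\log n)$. By Jackson's theorem, an $L$-Lipschitz function on $[-1,1]$ is within $\xi$ of a polynomial of degree $O(L/\xi)$. Apply this to the even function $u\mapsto g(\sqrt{|u|})$. With (5), step 5 then costs $\tilde O(\epsilon^{-3})$ calls.

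*Separated thresholds.* Suppose $\theta$ is $\Delta$-separated. Up to negligible error, the state after step 2 has at most $K$ particles, all in the kernel of $\Pi$. The space of such states is invariant under $B^*B=\sum_{i,l}(A^2)_{il}a_i^*a_l$, and $B^*B\le\theta^2K$ on it. So (2) applies, and step 3 acts as $B/(2\alpha\sigma\sqrt K)$.

Step 4 is the adjoint of squeezing the vacuum, which Lemma 6 also covers. By (7), up to negligible error,
$$E_{j,\theta}=\frac{\tilde g(A)\,A\cosh(sA)(I-\Pi)}{2\alpha\sigma\sqrt K}.$$
By (10), replacing $\tilde g$ with $g$ changes this by $O(\xi/\alpha)$. Since $\chi_j(A)\Pi=0$,
$$\Big\|E_{j,\theta}-\frac{A\chi_j(A)}{\alpha\beta}\Big\|=O(\xi/\alpha). \tag{11}$$

*Other thresholds.* The matrix $A^2$ has at most $2/\sigma^2$ eigenvalues above $\sigma^2/2$. Each of them spoils at most one candidate, and smaller eigenvalues spoil none. So at most a fraction $\xi$ of the candidates are not $\Delta$-separated.

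For every candidate, the operator in step 3 is $BP_K/(2\alpha\sigma\sqrt K)$ multiplied on the right by an operator of norm at most $2$. Step 5 commutes with step 4, and
$$\|(\tilde g(A)\otimes I)BP_K\|\le\|\tilde g(A)A\|\sqrt K\le(\sigma+\xi)\sqrt K\le2\sigma\sqrt K .$$
Thus $\|E_{j,\theta}\|\le2/\alpha$ in all cases.

*The average.* Combining these bounds with (9) and (11), the averaged operator is within $O(\epsilon)/(J\beta\alpha)$ of $A/(J\beta\alpha)$. Its norm is at most $3/(4J\beta)$. The final amplification therefore gives (1) with error $O(\epsilon)$.

*The cost.* We have $\lceil s\rceil=\tilde O(1/\epsilon)$ and $1/\Delta=\tilde O(\epsilon^{-5})$. Steps 2 and 4 cost $\tilde O(k/\epsilon+\sqrt k/\epsilon^6)$ calls, which dominates steps 1 and 5. Step 3 costs $\tilde O(\sqrt{D/k}/\epsilon)=\tilde O(k/\epsilon)$. Averaging costs a constant factor, and $J\beta$ is polylogarithmic. ∎

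## 5 A lower bound

We use a random matrix built from $XY^T$, where $X$ and $Y$ are Gaussian. Applying this matrix turns a column of $Y$ into a column of $X$. A call, in contrast, mostly raises or lowers the Hermite degrees in $X$ and $Y$ together. We exhibit an operator that detects this difference and changes slowly under calls.

### 5.1 The hard inputs

Let $d=n-1$ and $1\le r\le d$. Let $X,Y\in\mathbb R^{d\times r}$ have independent standard Gaussian entries. We regard their columns $X_j,Y_j$ as vectors in $\mathbb R^n$ whose coordinate $0$ vanishes. Put
$$W=\frac{XY^T}{d\sqrt r},\qquad w=\|W\|_F,\qquad H=\sum_{a,b=1}^dW_{ab}\big(|ab\rangle\langle00|-|00\rangle\langle ab|\big).$$
The matrix $H$ is real antisymmetric, with $\|H\|=w$. For $0<\varphi\le1/2$, the unitary $U_A=e^{\varphi H}$ is a state preparation circuit for
$$A=\cos(\varphi w)\,e_0e_0^T+\frac{\sin(\varphi w)}{w}\,W. \tag{12}$$
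Since $U_A$ is real, every call is a possibly controlled $e^{\pm\varphi H}$.

Gaussian moments give $\mathbb Ew^2=1$ and $\mathbb Ew^4\le9$. Using $\sin z\ge z-|z|^3/6$, we obtain
$$\frac{\mathbb E\operatorname{Tr}(X^TAY)}{dr}=\frac{\mathbb E[w\sin(\varphi w)]}{\sqrt r}\ge\frac{\varphi}{2\sqrt r}. \tag{13}$$
We also use the standard fact that, for $r\le d$, each fixed moment of $\|X\|/\sqrt d$ is bounded by a constant.

### 5.2 Controlling the Hermite degree

We work with square integrable functions of $(X,Y)$, taking values in the tensor product of $\mathbb C^r$ and the circuit's workspace. Two such functions are the unit vectors
$$\psi_X=\frac1{\sqrt{dr}}\sum_{j=1}^r|j\rangle\otimes|0\rangle X_j,\qquad\psi_Y=\frac1{\sqrt{dr}}\sum_{j=1}^r|j\rangle\otimes|0\rangle Y_j,$$
where $|0\rangle$ is the state of the ancillas.

Let $\partial_{ai}=\partial/\partial X_{ai}$. Its adjoint for the Gaussian measure is $\partial_{ai}^*=X_{ai}-\partial_{ai}$. Put
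$$N_{ij}=\sum_a\partial_{ai}^*\partial_{aj}.$$
These operators generate the standard unitary action of $U(r)$ on the Hermite polynomials of each degree in $X$ [19, 20]. The irreducible components have highest weights $\lambda_1\ge\dots\ge\lambda_r\ge0$. Let $\Lambda$ be the operator that multiplies each component by its $\lambda_1$.

For a unit vector $c\in\mathbb C^r$, put $N_c=\sum_{i,j}c_i\bar c_jN_{ij}$.

**Lemma 9.** With $c$ uniform on the unit sphere,
$$\sum_iN_{ii}\le r\Lambda,\qquad \mathcal N:=\sum_{i,j}|i\rangle\langle j|\otimes N_{ij}\le\Lambda+r,\qquad 2^{\Lambda}\le2^r\,\mathbb E_c\,4^{N_c}.$$

*Proof.* Fix a component with highest weight $\lambda$. On it $\sum_iN_{ii}=\sum_i\lambda_i$, which gives the first inequality.

The Casimir operator $\sum_{i,j}N_{ij}N_{ji}$ acts as the scalar $c_2(\lambda)=\sum_i\lambda_i(\lambda_i+r+1-2i)$. The operators $N_{ij}-|j\rangle\langle i|$ generate the tensor product with the dual of the defining representation. Their Casimir operator is $c_2(\lambda)+r-2\mathcal N$. The components of this product have highest weights $\lambda-e_i$. So the eigenvalues of $\mathcal N$ are among
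$$\tfrac12\big(c_2(\lambda)+r-c_2(\lambda-e_i)\big)=\lambda_i+r-i,$$
which gives the second inequality.

By Schur's lemma, $\mathbb E_c4^{N_c}$ acts on the component as the normalized trace of $4^{N_{11}}$. The eigenspace $N_{11}=\lambda_1$ contains the irreducible representation of $U(r-1)$ with highest weight $(\lambda_2,\dots,\lambda_r)$. By Weyl's dimension formula, the relative dimension of this eigenspace is at least
$$\prod_{j=2}^r\frac{j-1}{\lambda_1-\lambda_j+j-1}\ge\binom{\lambda_1+r-1}{r-1}^{-1}\ge2^{-\lambda_1-r}.$$
The normalized trace is therefore at least $2^{\lambda_1-r}$. ∎

Call $\phi$ *reachable in time $\tau$* if $\phi=V'\psi_X$ or $\phi=V'\psi_Y$ for some product $V'$ of the following kind. Its factors are fixed unitaries and possibly controlled exponentials $e^{tH}$, with $\sum|t|\le\tau$. A subscript $X$ on an inner product or norm means that only $X$ is integrated.

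**Lemma 10.** Let $\phi$ be reachable in time $\tau\le d$. Fix $Y$, and put $y=1+\|Y\|/\sqrt d$. Then
$$\langle\phi,(\Lambda+r)\phi\rangle_X\le Cy^4\big(r+\tau/\sqrt r\big).$$

*Proof.* Since $H$ is linear in $X$, the function $\phi$ extends to an entire function of $X$ of exponential type. For complex $X$, the Hermitian part of $H$ has norm $\|(\operatorname{Im}X)Y^T\|_F/(d\sqrt r)$. Hence
$$\|V'(X)\|\le\exp\big(\tau y\|\operatorname{Im}X\|_F/\sqrt{dr}\big). \tag{14}$$

Fix $c$, and let $P$ be the real projector onto the span of $\operatorname{Re}c$ and $\operatorname{Im}c$. The operator $N_P=\sum_{i,j}P_{ij}N_{ij}$ commutes with $N_c$, and $N_c\le N_P$. It measures the Hermite degree in the at most $2d$ variables $XP$.

Mehler's formula [20], continued to parameter $2$, reads
$$(2^{N_P}\phi)(X)=\mathbb E_{X'}\,\phi\big(X+XP+i\sqrt3\,X'P\big),$$
where $X'$ is an independent copy of $X$. This identity holds for polynomials. It extends to $\phi$ because the Taylor polynomials of $\phi$ have a common exponential bound and $2^{N_P}$ is closed.

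Put $b=\sqrt3\,\tau y/\sqrt{dr}$. By (14), the integrand has norm at most
$$e^{b\|X'P\|_F}\Big(y+\frac{2\|X\|_F+2\|X'\|_F}{\sqrt{dr}}\Big).$$
Gaussian concentration gives $\mathbb Ee^{2b\|X'P\|_F}\le\exp(2b\sqrt{2d}+2b^2)$. Using Cauchy–Schwarz and $\tau\le d$, we obtain
$$\langle\phi,4^{N_c}\phi\rangle_X\le\|2^{N_P}\phi\|_X^2\le Cy^2\,2^{16y^2\tau/\sqrt r}.$$

Let $L=r+16y^2\tau/\sqrt r$. Lemma 9 now gives $\langle\phi,2^{\Lambda-L}\phi\rangle_X\le Cy^2$. The claim follows from $\Lambda\le L+2^{\Lambda-L}$ and $\|\phi\|_X\le y$. ∎

### 5.3 A correlation inequality

**Proposition 11.** Suppose a circuit $V$ makes $q$ calls to $e^{\varphi H}$ and encodes the $n\times n$ matrix $E$. If $\tau=q\varphi\le d$, then
$$\frac{|\mathbb E\operatorname{Tr}(X^TEY)|}{dr}\le C\,\frac\tau r\sqrt{\frac{r+\tau/\sqrt r}{d}} .$$

*Proof.* After fixed changes of basis, $E$ is the top left block of $V$. The left side is then $|\langle\psi_X,V\psi_Y\rangle|$.

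Let $\partial'_{bi}$ and $N'_{ij}$ be the analogues of $\partial_{ai}$ and $N_{ij}$ for $Y$. Define the symmetric operator
$$Z=\sum_{i,j}|i\rangle\langle j|\otimes\big(N_{ij}+N_{ji}-N'_{ij}-N'_{ji}\big).$$
All functions below have derivatives of polynomial growth, so Gaussian integration by parts is valid. Since $N_{ij}$ maps the function $X_l$ to $\delta_{jl}X_i$,
$$Z\psi_X=(r+1)\psi_X,\qquad Z\psi_Y=-(r+1)\psi_Y .$$

Run each call continuously for time $\varphi$, and split $V=V_{>t}V_{<t}$ at time $t\in[0,\tau]$. Put $\phi_t=V_{<t}\psi_Y$ and $\phi_t'=V_{>t}^*\psi_X$. Both are unit vectors reachable in time $\tau$.

Consider $f(t)=\langle\phi_t',Z\phi_t\rangle$. Fixed gates commute with $Z$, so they do not change $f$. The eigenvalue equations give
$$f(\tau)-f(0)=2(r+1)\langle\psi_X,V\psi_Y\rangle. \tag{15}$$

During a call, $f'(t)=\pm\langle\phi_t',[Z,H]\phi_t\rangle$, possibly with a control projector inserted. Put $\Gamma_{ab}=[Z,W_{ab}]$. Then $[Z,H]=\Gamma+\Gamma^*$, where $\Gamma=\sum_{a,b}\Gamma_{ab}\otimes|ab\rangle\langle00|$. Hence
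$$|f'(t)|\le\Big(\sum_{a,b}\|\Gamma_{ab}\phi_t\|^2\Big)^{1/2}+\Big(\sum_{a,b}\|\Gamma_{ab}\phi'_t\|^2\Big)^{1/2}. \tag{16}$$

A direct computation gives
$$[N_{ij}+N_{ji},X_{al}]=\delta_{jl}(X_{ai}-2\partial_{ai})+\delta_{il}(X_{aj}-2\partial_{aj}),$$
and likewise for $Y$. In $\Gamma_{ab}$, all terms without a derivative cancel:
$$\Gamma_{ab}=-\frac{2}{d\sqrt r}\sum_{i,j}|i\rangle\langle j|\otimes\big(Y_{bj}\partial_{ai}+Y_{bi}\partial_{aj}-X_{aj}\partial'_{bi}-X_{ai}\partial'_{bj}\big).$$

Let $\phi=\sum_j|j\rangle\otimes\phi_j$ be reachable in time $\tau$, and fix $Y$. The first two terms satisfy
$$\sum_{a,b,i}\Big\|\sum_jY_{bj}\partial_{ai}\phi_j\Big\|_X^2\le\|Y\|^2\Big\langle\phi,\sum_iN_{ii}\,\phi\Big\rangle_X,$$
$$\sum_{a,b,i}\Big\|Y_{bi}\sum_j\partial_{aj}\phi_j\Big\|_X^2=\|Y\|_F^2\,\langle\phi,\mathcal N\phi\rangle_X .$$
By Lemma 9, each is at most $dr\,y^2\langle\phi,(\Lambda+r)\phi\rangle_X$. Apply Lemma 10 and average over $Y$, using $\mathbb Ey^6\le C$. The last two terms are bounded in the same way, with $X$ and $Y$ exchanged. Thus
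$$\sum_{a,b}\|\Gamma_{ab}\phi\|^2\le C\,\frac{r+\tau/\sqrt r}{d}.$$
Insert this in (16), integrate over $t$, and compare with (15). ∎

### 5.4 The lower bound for conversion

**Theorem 12.** For $2\le\alpha\le\sqrt n$ and $0<\epsilon\le1/8$,
$$Q(n,\alpha,\epsilon)=\Omega\big(\min\{D^{1/3}/\epsilon,\ \sqrt D\}\big).$$
This holds even if $A$ and $U_A$ are promised to be real.

*Proof.* Use the inputs (12) with $\varphi=1/2$ and $r=\min\{d,\lfloor1/(64\epsilon^2)\rfloor\}$. Suppose a circuit with $q$ calls achieves (1). We may assume $q\le2d$, since otherwise the bound holds.

By (1), $|\operatorname{Tr}(X^T(\alpha E-A)Y)|\le\epsilon\|X\|_F\|Y\|_F$, and the right side has expectation at most $\epsilon dr$. Together with (13), this gives
$$\frac{|\mathbb E\operatorname{Tr}(X^TEY)|}{dr}\ge\frac1\alpha\Big(\frac1{4\sqrt r}-\epsilon\Big)\ge\frac1{8\alpha\sqrt r}.$$

Now apply Proposition 11. If $q\le r^{3/2}$, it gives $q=\Omega(\sqrt D)$. Otherwise it gives $q^{3/2}=\Omega(r^{3/4}\sqrt D)$, that is, $q=\Omega(\sqrt r\,D^{1/3})$. Finally, $\sqrt r=\Omega(\min\{\sqrt n,1/\epsilon\})$. ∎

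## 6 From single calls to whole algorithms

An algorithm usually calls its block encoding many times. We now bound the total cost of running it in the state preparation model.

**Theorem 13.**

1. Consider an algorithm that makes $T\le n^{1/30}$ calls to an exact scale-2 block encoding of $A$. Suppose it is correct for every such block encoding, with any number of ancillas. It can be run with $\tilde O(T^2n^{1/3})$ calls to $U_A$, at additional error $1/100$.
2. There is an absolute constant $c_0>0$ such that the following holds for $n\ge4$ and $t\ge1$. Any circuit that encodes $e^{itA}$ within $c_0$, for every real symmetric $A$ with $\|A\|_F=1$ and every $U_A$, makes
$$\Omega\big(\min\{t^{5/3}n^{1/3},\ t\sqrt n\}\big)$$
calls.

*Proof.* For part 1, let $V$ be the circuit of Theorem 8 with $\alpha=2$ and error $\epsilon$. Its block $E$ has norm at most $3/4$. Its first block column consists of $E$ above $L\sqrt{I-E^*E}$, for some isometry $L$.

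Replacing $E$ by $A/2$ moves this column by $O(\epsilon)$ and keeps it isometric. Two isometries at distance $O(\epsilon)$ differ by a unitary at distance $O(\epsilon)$ from the identity. So $V$ is within $O(\epsilon)$ of an exact block encoding. Taking $\epsilon$ to be a small multiple of $1/T$ costs $\tilde O(Tn^{1/3})$ calls for each of the $T$ uses.

For part 2, take $A$ as in (12), of size $n/2$. Give the circuit the real symmetric matrix $A'$ of (4), which a real circuit prepares with one call to $U_A$. The upper right block of $e^{itA'}$ is $iM$, where $M$ is obtained from $A$ by replacing each singular value $\varsigma$ with $\sin(t\varsigma/\sqrt2)$.

Set $r=\min\{d,\lfloor t^2\rfloor\}$ and $\varphi=u\sqrt{2r}/t$, where $u\le1/4$ is a small constant. Let $w_1,\dots,w_r$ be the singular values of $W$, and put $\mu=\sin(\varphi w)/w$. We have $|\mu|\le\varphi$ and
$$r\,\mathbb E\sum_lw_l^4\le\mathbb E\|X\|^4\|Y\|^4/d^4\le C .$$
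Using (13) and $\sin z\ge z-|z|^3/6$,
$$\frac{\mathbb E\operatorname{Tr}(X^TMY)}{dr}=\frac1{\sqrt r}\,\mathbb E\sum_lw_l\sin\Big(\frac{t\mu w_l}{\sqrt2}\Big)\ge\frac u2-Cu^3 .$$
Fix $u$ so that this is at least $u/4$, and put $c_0=u/8$.

Suppose the circuit makes $q$ calls. Either $q\varphi>d$, or Proposition 11 applies with left side at least $u/8$. In both cases
$$q\varphi=\Omega\big(\min\{\sqrt{rd},\ r^{5/6}d^{1/3}\}\big).$$
Hence $q=\Omega(t\min\{\sqrt d,(rd)^{1/3}\})$, and substituting $r$ gives the claim. ∎

By Fact 2(3), the task in part 2 needs only $O(t)$ calls to a scale-2 block encoding. So for $T\ge n^{1/4}$, no general simulation can reduce the overhead per call below order $\sqrt n$, even by sharing work among the calls.

## 7 Conclusions

At scale $2$ and fixed error at most $1/8$, one block encoding costs $\Theta(n^{1/3})$ calls to a matrix state preparation circuit. Up to logarithms, the cost grows as $1/\epsilon$ while $\epsilon\ge n^{-1/30}$, and it is $\sqrt n$ once $\epsilon\le n^{-1/6}$. Three questions remain open.

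- **Intermediate accuracy.** The second term in Theorem 8 pays for separating nearby eigenvalues. We do not know whether a term of this kind is necessary.
- **Amortization.** For $T\le n^{1/30}$, the cost of simulating $T$ calls lies between $T^{5/3}n^{1/3}$ and $T^2n^{1/3}$, up to logarithms.
- **Memory.** Both cube-root algorithms keep at least about $n^{1/3}$ registers at constant scale. It is natural to ask whether $\sqrt n$ calls are needed when only polylogarithmically many qubits are available.
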